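\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}

\title{A Short Proof of Linear Convergence for\\
Variance-Reduced Forward-Backward Splitting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Strongly monotone inclusions with a finite sum structure can be solved at a
linear rate by variance-reduced forward-backward splitting. Zhang, Haskell, and
Ye proved this in a single theorem that covers SVRG, SAGA, and their hybrids.
We give a simpler, self-contained proof of their theorem, with the same
step-size rule and the same rate. It consists of one expansion of a square, one
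substitution, and a one-line induction, and it involves no summation over an
epoch. As a result, it also gives a smaller contraction factor that does not
depend on the epoch lengths, which may be unbounded. We make explicit an
initialization condition that the original proof uses for its final bound, and
we show that this bound can fail without it.
\end{abstract}

\noindent\textbf{Keywords:} monotone inclusion, forward-backward splitting,
variance reduction, Lyapunov function

\section{Introduction}

Convex minimization, saddle-point problems, and variational inequalities can all
be posed as the search for a zero of a monotone operator. When the problem is
built from data, part of this operator is an average of many components, and
evaluating the whole average in each iteration is too costly.

Variance-reduced algorithms sample one component at a time and correct the
sample with earlier evaluations, called proxies. SVRG \citep{svrg} renews all of
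its proxies once per epoch, SAGA \citep{saga} renews one in each iteration, and
HSAG \citep{hsag} mixes the two rules. \citet{bb} carried SVRG and SAGA over to
monotone operators. \citet{zhy} then proved linear convergence for every proxy
rule that satisfies two abstract inequalities, one for the proxies that change
continually and one for those tied to epochs. Their main theorem is the subject
of this paper.

Short analyses are available when there are no epochs. \citet{hofmann} and
\citet{kovalev} remove the epochs from SVRG by renewing its proxies at random.
The general convergence theorems of \citet{gorbunov} for minimization and of
\citet{beznosikov} for variational inequalities assume that the whole proxy
error obeys a contractive one-step recursion. No such recursion is assumed for
the epoch-based proxies of \citet{zhy}, and \citet{gorbunov} handle classical
SVRG by a separate per-epoch argument. More recently, \citet{zhu} gave a short
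analysis of SAGA and related methods for minimization by viewing them as delayed
gradient methods, with a step-size that depends on the delay. For the theorem of
\citet{zhy} in its full generality, the only proof we know is the original one.

That proof has three parts, and we simplify each of them. First, it estimates
one iteration through two lemmas, which isolate and then bound the variance of
the estimator. We compare the estimator directly with the value of the operator
at the solution, so that one expansion is enough. Second, it proves an auxiliary
contraction, unrolls a recursion across the epoch, and bounds the resulting
geometric sum by the largest epoch length. We replace all of this by the
observation that, within an epoch, the expected Lyapunov function never exceeds
its starting value. Third, it checks four scalar inequalities one after another.
Two of them are now unnecessary, and one substitution in the step-size rule
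gives the other two.

The first two devices have precedents. Our one-step estimate is the operator
form of a calculation in \citet{hofmann}, which goes back to \citet{svrg} and
\citet{saga}; \citet{beznosikov} center the estimator in the same way for
variational inequalities. Our induction is an elementary case of the reasoning
used for delayed recursions by \citet{faj} and \citet{fj}, with the start of the
epoch in the role of the delayed iterate. The framework and the Lyapunov
function are those of \citet{zhy}. Our contribution is the shorter route to
their theorem, together with the stronger statement that this route yields. We
use no convergence result from any of these works.

Section~\ref{sec:prelim} fixes the problem. Section~\ref{sec:fb} describes the
algorithm and states the theorem and its strengthening.
Section~\ref{sec:examples} specializes the analysis to familiar algorithms, and
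Section~\ref{sec:conclusion} concludes. The proofs are in the appendices; the
main theorem needs only Appendices~\ref{app:step} and~\ref{app:main}.

\section{Preliminaries}\label{sec:prelim}

We work in $\R^d$ with the Euclidean norm and write
$[n]\triangleq\{1,\dots,n\}$. A set-valued operator $F$ is \emph{$\mu$-strongly
monotone} if $\langle u-v,x-y\rangle\ge\mu\|x-y\|^2$ whenever $u\in F(x)$ and
$v\in F(y)$. It is \emph{monotone} if this holds with $\mu=0$, and \emph{maximal
monotone} if in addition it has no proper monotone extension. We seek a solution
of
\begin{equation}\label{eq:problem}
0\in A(x)+B(x),\qquad B\triangleq\frac1n\sum_{i=1}^nB_i .
\end{equation}

\begin{assumption}\label{as:op}
The operator $A$ is maximal monotone, the maps $B_i:\R^d\to\R^d$ are
$L$-Lipschitz, and their average $B$ is $\mu$-strongly monotone with $\mu>0$.
\end{assumption}

We use two textbook facts \citep{bc}. Under Assumption~\ref{as:op},
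Problem~\eqref{eq:problem} has exactly one solution $x^*$. For $\gamma>0$, the
resolvent $J\triangleq(I+\gamma A)^{-1}$ is a single-valued $1$-Lipschitz map
defined on all of $\R^d$. Since $-B(x^*)\in A(x^*)$, we have
\begin{equation}\label{eq:fixed}
x^*=J\bigl(x^*-\gamma B(x^*)\bigr).
\end{equation}
We write $\kappa\triangleq L/\mu$ for the condition number.

\section{Variance-reduced forward-backward splitting}\label{sec:fb}

We recall the framework of \citet[Section~3]{zhy}. Fix a step-size $\gamma>0$, a
point $x_0$, and proxies $\phi^0=(\phi_i^0)_{i\in[n]}$ in $\R^d$. Iteration
$k\ge0$ draws $I_k$ uniformly from $[n]$, independently of the past, and sets
\begin{equation}\label{eq:alg}
\mathcal G_k\triangleq B_{I_k}(x_k)-\phi^k_{I_k}+\frac1n\sum_{i=1}^n\phi_i^k,
\qquad x_{k+1}=J(x_k-\gamma\,\mathcal G_k).
\end{equation}
It then forms $\phi^{k+1}$ by a possibly randomized rule that depends on the
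algorithm.

The iterations are grouped into epochs of prescribed lengths
$m_1,m_2,\ldots\ge1$. Put $S_0\triangleq0$, $S_j\triangleq m_1+\dots+m_j$, and
$\bar m\triangleq\sup_jm_j$. A fixed set $\cS\subseteq[n]$ divides the proxy
error into
\[
G(\phi)\triangleq\frac1n\sum_{i\in\cS}\|\phi_i-B_i(x^*)\|^2,\qquad
H(\phi)\triangleq\frac1n\sum_{i\notin\cS}\|\phi_i-B_i(x^*)\|^2 .
\]
For a weight $\rho>0$, the Lyapunov function and its expected value are
\[
L_\rho(x,\phi)\triangleq\|x-x^*\|^2+\rho\,G(\phi),\qquad
V_k\triangleq\E L_\rho(x_k,\phi^k).
\]
The proxy rule enters the analysis only through the next assumption.

\begin{assumption}\label{as:proxy}
For some $c_1\in[0,1)$ and $c_2,c_3\ge0$, and all $j\ge0$ and
$S_j\le k<S_{j+1}$,
\begin{align}
\E G(\phi^{k+1})&\le c_1\,\E G(\phi^k)+c_2\,\E\|x_k-x^*\|^2,\label{eq:G}\\
H(\phi^k)&\le c_3\,L_\rho(x_{S_j},\phi^{S_j}).\label{eq:H}
\end{align}
\end{assumption}

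Our only lemma bounds $V_{k+1}$ by the current value and the value at the start
of the epoch. Its coefficients are the nonnegative numbers
\[
q\triangleq\max\Bigl\{1-2\gamma\mu+2\gamma^2L^2+c_2\rho,\;
c_1+\frac{2\gamma^2}{\rho}\Bigr\},\qquad
\delta\triangleq2\gamma^2c_3 .
\]

\begin{lemma}\label{lem:step}
Under Assumptions~\ref{as:op} and~\ref{as:proxy}, we have
$V_{k+1}\le qV_k+\delta V_{S_j}$ whenever $S_j\le k<S_{j+1}$.
\end{lemma}

We now come to the main theorem. The rate of \citet{zhy} is
\begin{equation}\label{eq:lambda}
\lambda\triangleq\max\Bigl\{1-2\gamma\mu+3\gamma^2L^2+c_2\rho,\;
c_1+\frac{2\gamma^2}{\rho}\Bigr\}+2\gamma^2\bar mc_3,
\end{equation}
and their step-size rule is
\begin{equation}\label{eq:rule}
\gamma<\min\left\{
\left(\frac{2\mu}{\frac{3(1-c_1)L^2}{2}+(1-c_1)c_3\bar m+c_2}\right)^{2},\;
\left(\frac{1-c_1}{2+2\bar m\left(\frac{1-c_1}{2}\right)^3c_3}\right)^{2}
\right\}.
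\end{equation}

\begin{theorem}[\citealp{zhy}]\label{thm:main}
Let Assumptions~\ref{as:op} and~\ref{as:proxy} hold with $\rho=\gamma^{3/2}$,
let $\bar m<\infty$, and let $\gamma$ satisfy \eqref{eq:rule}. Then
$\lambda\in[0,1)$, and for every $j\ge1$,
\begin{equation}\label{eq:contract}
V_{S_j}\le\lambda V_{S_{j-1}},\qquad
\E\|x_{S_j}-x^*\|^2\le\lambda^jL_\rho(x_0,\phi^0).
\end{equation}
In particular, with the initialization $\phi_i^0=B_i(x_0)$ for $i\in\cS$,
\begin{equation}\label{eq:distance}
\E\|x_{S_j}-x^*\|^2\le\lambda^j(1+\rho L^2)\|x_0-x^*\|^2 .
\end{equation}
\end{theorem}

The original statement of \eqref{eq:distance} does not mention the
initialization, but the last step of the original proof uses it, and
\eqref{eq:distance} is false for arbitrary $\phi^0$. For instance, take $d=1$,
$n=2$, $A=0$, $B_1(x)=x+1$, and $B_2(x)=x-1$, and run SAGA from $x_0=x^*=0$ and
$\phi^0=0$. Assumption~\ref{as:proxy} holds with $\cS=[n]$, $m_j=1$,
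$c_1=c_2=1/2$, and $c_3=0$. However, $|x_1|=\gamma$, while the right side of
\eqref{eq:distance} is zero. The bounds \eqref{eq:contract} hold for every
initialization.

Our proof uses $\bar m$, the choice of $\rho$, and the rule \eqref{eq:rule} only
to obtain $q+\delta\le\lambda<1$. It therefore establishes the following
stronger result as well.

\begin{corollary}\label{cor:free}
Let Assumptions~\ref{as:op} and~\ref{as:proxy} hold for some $\gamma,\rho>0$
with $q+\delta<1$. The epoch lengths may be unbounded. Then
\[
V_k\le(q+\delta)V_{S_j}\le(q+\delta)^{j+1}V_0
\qquad\text{whenever }S_j<k\le S_{j+1}.
\]
For $\rho=4\gamma^2/(1-c_1)$, the condition $q+\delta<1$ is equivalent to
\begin{equation}\label{eq:newrule}
\gamma\Bigl(L^2+c_3+\frac{2c_2}{1-c_1}\Bigr)<\mu
\quad\text{and}\quad 4\gamma^2c_3<1-c_1 .
\end{equation}
\end{corollary}

\section{Examples}\label{sec:examples}

Several standard algorithms follow one proxy rule with a parameter $p\in(0,1]$.
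\begin{itemize}
\item For $i\in\cS$, conditionally on the past, $\phi_i^{k+1}$ is set to
$B_i(x_k)$ with probability $p$ and to $\phi_i^k$ otherwise.
\item For $i\notin\cS$, we have $\phi_i^k=B_i(x_{S_j})$ when
$S_j\le k<S_{j+1}$.
\end{itemize}
The first item is the uniform memorization rule of \citet{hofmann}. Since
$\|B_i(x)-B_i(x^*)\|\le L\|x-x^*\|$, Assumption~\ref{as:proxy} holds for every
$\rho>0$ with
\begin{equation}\label{eq:constants}
c_1=1-p,\qquad c_2=pL^2,\qquad c_3=L^2 .
\end{equation}

\subsection{SVRG}
Here $\cS=\emptyset$, and we may take $p=1$. As $\mu\le L$, the conditions
\eqref{eq:newrule} reduce to $\gamma<\mu/(2L^2)$. This covers every epoch
schedule, including one that doubles the length each time. In contrast, the range
allowed by \eqref{eq:rule} shrinks like $\bar m^{-2}$.

\subsection{SAGA and SVRG-rand}
Here $\cS=[n]$ and $p=1/n$. SAGA renews proxy $I_k$, while SVRG-rand renews all
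proxies together, which we let it do with probability $1/n$. Since $H=0$, we may
take $c_3=0$, and \eqref{eq:newrule} becomes $\gamma<\mu/(3L^2)$. The rule
\eqref{eq:rule} requires $\gamma<1/(4n^2)$.

\subsection{Hybrid algorithms and complexity}
HSAG applies the SAGA rule on an arbitrary set $\cS$ and the SVRG rule on its
complement. SAGA+SVRG-rand has $\cS=[n]$ and assigns one of the two random rules
to each proxy. Both fit the description above with $p=1/n$. One choice of
parameters serves all five algorithms.

\begin{corollary}\label{cor:complexity}
Let Assumption~\ref{as:op} hold and let the proxies follow the rule of this
section. Take $\gamma=\min\{\mu/(6L^2),\,p/(2\mu)\}$, $\rho=4\gamma^2/p$, and
epochs of length $m=\lceil\max\{6\kappa^2,\,2/p\}\rceil$. Then
$V_{jm}\le(3/5)^jV_0$ for all $j\ge0$.
\end{corollary}

When $\cS=[n]$, the epochs only group the iterations and do not affect the
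algorithm. For each of the five algorithms, an epoch costs
$O(n+m)=O(n+\kappa^2)$ component evaluations in expectation. Hence
$O((n+\kappa^2)\log(1/\epsilon))$ evaluations reduce $V_k$ to $\epsilon V_0$.
These orders are known: \citet[Appendix~E]{zhy} obtain them by separate
calculations for SVRG, SAGA, and HSAG, with step-sizes chosen independently of
\eqref{eq:rule}.

\section{Conclusion and future work}\label{sec:conclusion}

The linear convergence theorem of \citet{zhy} follows from a one-step estimate
and the fact that the expected Lyapunov function stays below its value at the
start of the epoch. Arguing in this way shortens the proof and removes the epoch
lengths from both the step-size rule and the rate. We have not revisited the
Catalyst and asynchronous results of that paper. It would be interesting to see
whether the same induction can handle epochs and asynchronous delays together.

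\appendix

\section{Proofs for Section~\ref{sec:fb} (forward-backward splitting)}

\subsection{Proof of Lemma~\ref{lem:step} (one iteration)}\label{app:step}

Let $\E_k$ denote the average over $I_k$ with $(x_k,\phi^k)$ held fixed, and put
\[
e=x_k-x^*,\qquad u=B_{I_k}(x_k)-B_{I_k}(x^*),\qquad
v=\phi^k_{I_k}-B_{I_k}(x^*),\qquad w=v-\E_kv .
\]
Then $\mathcal G_k-B(x^*)=u-w$, where $\E_kw=0$ and
$\E_k\|w\|^2\le\E_k\|v\|^2=G(\phi^k)+H(\phi^k)$. Assumption~\ref{as:op} gives
$\langle e,\E_ku\rangle\ge\mu\|e\|^2$ and $\|u\|\le L\|e\|$. Comparing
\eqref{eq:alg} with \eqref{eq:fixed}, and using that $J$ is $1$-Lipschitz, we
get
\begin{align*}
\E_k\|x_{k+1}-x^*\|^2
&\le\E_k\|e-\gamma(u-w)\|^2\\
&\le\|e\|^2-2\gamma\langle e,\E_ku\rangle
   +2\gamma^2\,\E_k\bigl(\|u\|^2+\|w\|^2\bigr)\\
&\le(1-2\gamma\mu+2\gamma^2L^2)\|e\|^2
   +2\gamma^2\bigl(G(\phi^k)+H(\phi^k)\bigr).
\end{align*}
Now take expectations, add $\rho$ times \eqref{eq:G}, and apply \eqref{eq:H}:
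\[
V_{k+1}\le(1-2\gamma\mu+2\gamma^2L^2+c_2\rho)\,\E\|e\|^2
+\Bigl(c_1+\frac{2\gamma^2}{\rho}\Bigr)\rho\,\E G(\phi^k)+\delta V_{S_j}.
\]
The first two terms on the right add up to at most $qV_k$. \qed

\subsection{Proof of Theorem~\ref{thm:main} (linear convergence)}
\label{app:main}

With $h=(1-c_1)/2$, the rule \eqref{eq:rule} reads
\[
\sqrt\gamma\,(3hL^2+2h\bar mc_3+c_2)<2\mu,\qquad
\sqrt\gamma\,(2+2h^3\bar mc_3)<1-c_1 .
\]
The second inequality forces $\sqrt\gamma<h$, so we may replace $h$ by
$\sqrt\gamma$ in both:
\[
3\gamma L^2+2\gamma\bar mc_3+c_2\sqrt\gamma<2\mu,\qquad
2\sqrt\gamma+2\gamma^2\bar mc_3<1-c_1 .
\]
Multiply the first of these by $\gamma$ and compare with \eqref{eq:lambda} at
$\rho=\gamma^{3/2}$. The two inequalities say exactly that $\lambda<1$. Also
$0\le q+\delta\le\lambda$, because $\bar m\ge1$.

Fix $j\ge0$. If $S_j\le k<S_{j+1}$ and $V_k\le V_{S_j}$, then
Lemma~\ref{lem:step} gives
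\begin{equation}\label{eq:induction}
V_{k+1}\le(q+\delta)V_{S_j}\le V_{S_j}.
\end{equation}
The hypothesis is trivial at $k=S_j$, so by induction \eqref{eq:induction} holds
throughout the epoch. Its last instance yields $V_{S_{j+1}}\le\lambda V_{S_j}$.
Hence $\E\|x_{S_j}-x^*\|^2\le V_{S_j}\le\lambda^jV_0$, which proves
\eqref{eq:contract}. If $\phi_i^0=B_i(x_0)$ for $i\in\cS$, then
$G(\phi^0)\le L^2\|x_0-x^*\|^2$, and \eqref{eq:distance} follows. \qed

\subsection{Proof of Corollary~\ref{cor:free} (arbitrary epoch lengths)}

The induction \eqref{eq:induction} needs only Lemma~\ref{lem:step} and
$q+\delta\le1$. Applying it in successive epochs gives the first claim. For
$\rho=4\gamma^2/(1-c_1)$,
\[
q+\delta=\max\Bigl\{1-2\gamma\mu
+2\gamma^2\Bigl(L^2+c_3+\frac{2c_2}{1-c_1}\Bigr),\;
\frac{1+c_1}{2}+2\gamma^2c_3\Bigr\},
\]
which is less than one exactly when \eqref{eq:newrule} holds. \qed

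\section{Technical details for Section~\ref{sec:examples} (examples)}

\subsection{Proof of Corollary~\ref{cor:complexity} (complexity)}

By \eqref{eq:constants} and the choice of $\gamma$ and $\rho$,
\[
q=\max\{1-2\gamma\mu+6\gamma^2L^2,\;1-p/2\}\le1-\gamma\mu,\qquad
\delta=2\gamma^2L^2\le\gamma\mu/3 .
\]
For $jm\le k<(j+1)m$, Lemma~\ref{lem:step} therefore gives
\[
V_{k+1}-\tfrac13V_{jm}\le(1-\gamma\mu)\bigl(V_k-\tfrac13V_{jm}\bigr).
\]
Since $0<\gamma\mu<1$ and $m\gamma\mu\ge1$, we conclude that
\[
V_{(j+1)m}\le\bigl(\tfrac13+\tfrac23(1-\gamma\mu)^m\bigr)V_{jm}
\le\bigl(\tfrac13+\tfrac23\exp(-1)\bigr)V_{jm}\le\tfrac35V_{jm}.
\]
Iterating over $j$ proves the claim. \qed

\end{document}
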